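# Kernelized Stein Discrepancy Tests for Time-to-Event Data: Null Asymptotics under a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-to-event data are usually censored, and a goodness-of-fit test has to account for this. Fernández, Rivera, Xu and Gretton introduced three kernel Stein discrepancy tests for such data. They derived the null limits under integrability conditions, and left open how far the bootstrap calibration extends. In this paper, we replace their conditions by a single one: no row of the Stein Gram matrix carries a non-vanishing share of the squared off-diagonal entries. Under this condition, which allows infinite variance, all three statistics are approximated by weighted sums of chi-squared variables and the wild bootstrap is consistent. We prove that the condition is also necessary for consistency, assuming for the proportional statistic that censoring persists at late times. As an application, we find exact thresholds for Weibull, Lomax and exponential null hypotheses.

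## 1 Introduction

Clinical trials and reliability studies record the time until an event, such as a death or the failure of a machine. Some subjects leave the study early, and for them only a lower bound on this time is available. We consider the problem of testing whether such *right-censored* data agree with a proposed hazard function.

For uncensored data, a popular approach is the kernel Stein discrepancy (KSD) [Chwialkowski et al., 2016, Liu et al., 2016]. Fernández et al. [2020] extended it to censored data through three Stein operators, called *survival*, *martingale* and *proportional*. Their main result, Theorem 8, gives a chi-squared type null limit for each statistic. Its conditions ensure that the Stein kernel $h$ satisfies $\mathbb Eh(Z,Z)<\infty$ and $\mathbb Eh(Z,Z')^2<\infty$. The tests are calibrated by the wild bootstrap of Dehling and Mikosch [1994]. That theory concerns deterministic square-integrable kernels, whereas the proportional statistic has a random kernel. Fernández et al. could not verify their conditions in their experiment on proportional hazards, and they raised the problem of bootstrap guarantees under broader conditions.

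Later work remains in a finite-variance setting. Fernández and Rivera [2022] characterize convergence of the underlying linear functional to a Gaussian limit with trace-class covariance. Kalinke et al. [2026] analyse the KSD bootstrap assuming $\mathbb Eh(Z,Z)<\infty$. Escanciano and de Uña-Álvarez [2026] treat composite hypotheses under censoring, assuming weak convergence in the Hilbert space. Barthel and Jentsch [2027] let the kernel vary with the sample size, provided its normalized projections converge in $L^2$. For degenerate U-statistics with the usual normalization, a second moment is necessary [Giné and Zinn, 1994]. The closest infinite-variance result we know is that of Ge et al. [2025], on moderate deviations for kernels given by a series whose factors are attracted to the normal law.

In the present work, we determine exactly when the calibration is consistent: the largest *influence* of a single observation must vanish. We make no assumption on the spectrum or the tail shape of $h$. For the survival and martingale statistics our proofs use only symmetry and degeneracy. They therefore also characterize consistency of the Rademacher wild bootstrap for every degenerate U-statistic of order two.

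The result is a quadratic counterpart of the classical theory for the sample mean [O'Brien, 1980, Giné and Zinn, 1989, Mammen, 1992], and it builds on several known ideas. Small influences give Gaussian approximations for centred square-integrable forms [Rotar', 1979, de Jong, 1987, Mossel et al., 2010]. Truncation of both rows and entries appears in Klass and Nowicki [1997] and Latała and Zinn [2000]. The use of two independent resamples goes back to Hoeffding [1952], and the passage to a double martingale integral follows Fernández et al. [2020]. The main new steps show that a stable bootstrap variance already forces small influences, and that the bias caused by truncation is then automatically negligible.

Section 2 recalls the three statistics, and Section 3 studies the influence condition. Section 4 states the main theorems, which Section 5 applies to specific models. Proofs are in Appendix A, and the published results they use are stated in Appendix B.

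## 2 Background

**Censored Data.** Let $X_1,\dots,X_n$ be i.i.d. survival times with hazard $\lambda$ and cumulative hazard $\Lambda$, independent of i.i.d. censoring times $C_1,\dots,C_n$. We observe $Z_i=(T_i,\Delta_i)$, where $T_i=X_i\wedge C_i$ and $\Delta_i=1_{\{X_i\le C_i\}}$. We assume that $T_i$ has no atoms. Write $\mu$ for the law of $Z_i$, and put
$$S(t)=\mathbb P(T>t),\qquad \nu(dt)=\mathbb P(T\in dt,\Delta=1)=S(t)\,d\Lambda(t).$$
The counting and risk processes are $N(t)=\sum_i\Delta_i1_{\{T_i\le t\}}$ and $Y(t)=\sum_i1_{\{T_i\ge t\}}$. The associated martingales are $M_i(t)=\Delta_i1_{\{T_i\le t\}}-\Lambda(t\wedge T_i)$ and $M=\sum_iM_i$.

For a function $f$ of two observations, we write $\mathbb Ef=\mathbb Ef(Z_1,Z_2)$ and $\mathbb E'f(z)=\mathbb Ef(z,Z_1)$.

**Kernel Stein Discrepancies.** Let $\mathcal H$ be the reproducing kernel Hilbert space of a fixed, twice continuously differentiable kernel $K$. Given a hazard $\lambda_0$, the three operators of Fernández et al. [2020] are
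$$\begin{aligned}
(\mathcal T^{(\mathrm s)}\omega)(t,\delta)&=\delta\omega'(t)+\Big(\delta\frac{\lambda_0'(t)}{\lambda_0(t)}-\lambda_0(t)\Big)\omega(t)+\lambda_0(0)\omega(0),\\
(\mathcal T^{(\mathrm m)}\omega)(t,\delta)&=\delta\frac{\omega'(t)}{\lambda_0(t)}-\omega(t)+\omega(0),\\
(\mathcal T^{(\mathrm p)}\omega)(t,\delta)&=\delta\frac{(\omega\lambda_0)'(t)}{\lambda_0(t)S(t)}.
\end{aligned}$$
The first two test $\lambda=\lambda_0$. The third tests $\lambda=\gamma\lambda_0$ for an unspecified $\gamma>0$.

Fix $c\in\{\mathrm s,\mathrm m,\mathrm p\}$ and assume that the coefficients of $\mathcal T^{(c)}$ are finite. Then $(\mathcal T^{(c)}\omega)(z)=\langle\omega,\xi(z)\rangle$ for some $\xi(z)\in\mathcal H$, and the *Stein kernel* is $h(z,z')=\langle\xi(z),\xi(z')\rangle$. We exclude the trivial case $h=0$ a.e. The defining property of a Stein operator is that, under the null,
$$\mathbb E|(\mathcal T^{(c)}\omega)(Z)|<\infty\quad\text{and}\quad\mathbb E(\mathcal T^{(c)}\omega)(Z)=0\qquad\text{for all }\omega\in\mathcal H.\tag{2.1}$$
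Taking $\omega=\xi(z)$ shows that $h$ is then *degenerate*, meaning $\mathbb E'h=0$.

The proportional test replaces the unknown $S$ by $Y/n$. Accordingly, set $\rho_i=nS(T_i)/Y(T_i)$ if $c=\mathrm p$, and $\rho_i=1$ otherwise. The Gram matrix $\hat h_{ij}=\rho_i\rho_jh(Z_i,Z_j)$ is observable in all three cases, and the test statistic is given by
$$n^2\,\widehat{c\text{-KSD}}{}^2=D_n+U_n,\qquad D_n=\sum_i\hat h_{ii},\qquad U_n=\sum_{i\ne j}\hat h_{ij}.$$

**Wild Bootstrap.** Let $W_i$ be independent Rademacher signs, and let $\mathbb P^*,\mathbb E^*$ be conditional on the data. The resampled statistic is $D_n+U_n^*$, where $U_n^*=\sum_{i\ne j}W_iW_j\hat h_{ij}$. The diagonal cancels in the comparison, so the p-value is
$$\pi_n=\mathbb P^*(U_n^*\ge U_n).$$

**Definition 1.** The wild bootstrap is *consistent* if $\sup_x|\mathbb P^*(U_n^*\le x)-\mathbb P(U_n\le x)|\overset{\mathbb P}{\to}0$.

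## 3 Influence of an Observation

In this section, we introduce the quantity that replaces the integrability conditions.

**Definition 2.** Let $V_n^2=\sum_{i\ne j}\hat h_{ij}^2$. The *maximal influence* is
$$I_n=\frac{1}{V_n^2}\max_i\sum_{j:\,j\ne i}\hat h_{ij}^2,$$
with $I_n=1$ if $V_n=0$. We write $V_n^\circ$ and $I_n^\circ$ for the same quantities with every $\rho_i$ replaced by 1.

The influence can be computed from the data in $O(n^2)$ operations. The next proposition shows that its vanishing is equivalent to a deterministic condition of Lindeberg type. Write $[x]_1=\max\{-1,\min\{x,1\}\}$.

**Proposition 3.** *The following are equivalent.*

*(i) $I_n\overset{\mathbb P}{\to}0$.*

*(ii) $V_n^\circ/b_n\overset{\mathbb P}{\to}1$ for some constants $b_n>0$.*

*(iii) There are constants $b_n>0$ and sets $A_n$ such that $f_n=[h/b_n]_1\,1_{A_n\times A_n}$ satisfies*
$$n\mu(A_n^c)\to0,\qquad n^2\mathbb Ef_n^2\to1,\qquad n^2\mathbb Ef_n^4\to0,\qquad\sup_zn\,\mathbb E'f_n^2(z)\to0.\tag{3.1}$$

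*The same sequences $b_n$ serve in (ii) and (iii), and they satisfy $b_{2n}/b_n\to2$.*

If $\mathbb Eh^2<\infty$, the law of large numbers gives (ii) with $b_n=n(\mathbb Eh^2)^{1/2}$. The conditions of Fernández et al. [2020] are thus a special case.

Truncation destroys degeneracy, and rare values that never appear in the sample could leave a large bias behind. The next result excludes this, by using (3.1) at all the sample sizes $n,2n,4n,\dots$.

**Proposition 4.** *Suppose that (3.1) holds. Then $\mathbb E|h|^q<\infty$ for all $q\in[1,2)$. If $h$ is also degenerate, the sets $A_n$ can be shrunk, preserving (3.1) and changing $nf_n$ by $o(1)$ in $L^2$, so that*
$$n^3\,\mathbb E(\mathbb E'f_n)^2\to0\qquad\text{and}\qquad n^2\,\mathbb Ef_n\to0.\tag{3.2}$$

## 4 Goodness-of-fit Tests under Negligible Influence

### 4.1 Theoretical Analysis

#### Technical Conditions

**A) *Stein identity:*** Equation (2.1) holds.

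**B) *Negligible influence:*** $I_n\overset{\mathbb P}{\to}0$.

**C) *Persistent censoring:*** $\liminf_{t\uparrow\tau}\mathbb P(\Delta=0\mid T>t)>0$, where $\tau=\sup\{t:S(t)>0\}$.

The null hypothesis enters only through A). Condition C) is used only for a converse, and only when $c=\mathrm p$.

Let $g$ be a symmetric square-integrable kernel whose integral operator has eigenvalues $\theta_k$. With independent standard normal $\zeta_k$, define
$$\mathcal Y(g)=\sum_k\theta_k(\zeta_k^2-1).$$

**Theorem 5 (Asymptotics under the null $H_0$).** *Let $c\in\{\mathrm s,\mathrm m,\mathrm p\}$ and assume A) and B). Take any $b_n,f_n$ as in (3.1), and put $\mathcal Y_n=\mathcal Y(nf_n)$. Then $V_n/b_n\overset{\mathbb P}{\to}1$ and*
$$\sup_x\Big|\,\mathbb P\Big(\frac{n^2\,\widehat{c\text{-KSD}}{}^2-D_n}{b_n}\le x\Big)-\mathbb P(\mathcal Y_n\le x)\Big|\to0.$$

This contains Theorem 8 of Fernández et al. [2020]. Indeed, if $\mathbb Eh^2<\infty$, then $b_nf_n\to h$ in $L^2$, so $U_n/n\overset{\mathcal D}{\to}\mathcal Y(h)$. If also $\mathbb Eh(Z,Z)<\infty$, then $D_n/n\overset{\mathbb P}{\to}\mathbb Eh(Z,Z)$, by the law of large numbers and (K1) in Appendix B. In general, $b_n/n$ may diverge and the limit may be normal, as Section 5 shows.

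For the deterministic kernels, no normalization produces a chi-squared type limit without B).

**Theorem 6 (Necessity for the limit law).** *Let $c\in\{\mathrm s,\mathrm m\}$. Suppose that $U_n/a_n\overset{\mathcal D}{\to}\mathcal Y$ for some constants $a_n>0$, where $\mathbb E\mathcal Y^4<\infty$ and $\mathcal Y$ is neither normal nor constant. Then B) holds.*

This applies to every $\mathcal Y(g)$ with $g\neq0$, since its fourth cumulant is finite and positive.

### 4.2 Wild Bootstrap Tests

The test does not require knowledge of $b_n$ or $f_n$, since the wild bootstrap adapts to both.

**Theorem 7 (Consistency of the wild bootstrap).** *Let $c\in\{\mathrm s,\mathrm m,\mathrm p\}$.*

1. *Under A) and B), the wild bootstrap is consistent, and $\mathbb P(\pi_n<\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*
2. *Suppose that the wild bootstrap is consistent and, if $c=\mathrm p$, that C) holds. Then B) holds.*

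*Part 2 remains true if consistency is replaced by the assumption that the conditional law of $D_n+U_n^*$ is within Kolmogorov distance $o_p(1)$ of some deterministic sequence of laws.*

Hence B) cannot be weakened, whether or not the diagonal is retained. Part 2 does not use A). Together with Proposition 4 it gives a simple criterion for failure: the bootstrap is inconsistent if $\mathbb E|h|^q=\infty$ for some $q<2$ (under C) when $c=\mathrm p$).

We do not claim part 2 for the proportional statistic without C). Our results also do not cover kernels selected from the data.

## 5 Examples and Results

**Models.** Let $G(t,s)=\exp\{-(t-s)^2/(2\sigma^2)\}$, with $\sigma>0$ fixed.

1. **Weibull hazards.** Here $c=\mathrm m$, $K=G$ and $\lambda=\lambda_0=kt^{k-1}$ with $k>1$. The censoring law is any one allowed in Section 2.
2. **Lomax hazards.** Here $c=\mathrm m$, $K=G$ and $\lambda=\lambda_0=a/(1+t)$. The censoring is such that $S(t)=(1+t)^{-\theta}$, with $\theta\ge a$ and $\theta>1$.
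3. **Constant hazards, damped kernel.** Here $c=\mathrm p$, $\lambda_0=1$ and $\lambda=\gamma$. Censoring is exponential, so $S(t)=e^{-\theta t}$ with $\theta>\gamma$. The kernel is $w(t)w(s)G(t,s)$, where $w(t)=(1-e^{-t})e^{-\beta t}$ and $\beta>0$.
4. **Constant hazards, Gaussian kernel.** This is model 3 with $K=G$.

**Proposition 8.** *Condition A) holds in models 1–3. Each property below holds exactly in the stated range. The last column gives $b_n$ and the limit law of $U_n/b_n$ at the threshold for consistency.*

| Model | $\mathbb Eh(Z,Z)<\infty$ | $\mathbb Eh^2<\infty$ | Bootstrap consistent | At the threshold |
|---|---|---|---|---|
| 1 | $k<2$ | $k<2$ | $k\le2$ | $b_n=\frac{n\log n}{4\sigma^2}$; $\chi_1^2-1$ |
| 2 | $\theta>2$ | $\theta>3/2$ | $\theta\ge3/2$ | $b_n\asymp n\sqrt{\log n}$; $\mathcal N(0,2)$ |
| 3 | $\theta<2\beta$ | $\theta<2\beta$ | $\theta\le2\beta$ | $b_n\asymp n\sqrt{\log n}$; $\mathcal N(0,2)$ |
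| 4 | never | never | never | none |

**Proportionality.** Model 4 is the proportionality experiment of Fernández et al. [2020], taken with exponential censoring and a fixed length-scale. In this form their question has a negative answer. Their conditions fail, and the bootstrap itself is inconsistent. Model 3 shows that failure also occurs when the boundary conditions of the operator are met.

**Type 1 error.** Inconsistency concerns the resampled law, and does not by itself determine the level. The effect on the level can be severe, however.

**Proposition 9.** *In model 1 with $k>2$, for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\mathbb P(\pi_n<\alpha)\ge1-\frac{25}{\alpha(k-2)}.$$

Thus the asymptotic type 1 error of the martingale test approaches one as the Weibull shape grows.

# Appendix

## A Proofs and Derivations

Throughout, $C$ and $\kappa$ denote positive constants. We write $h_{ij}=h(Z_i,Z_j)$, and $U_J,V_J$ for the statistics computed from a subsample $J$. For a kernel $g$, put
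$$\ell_n(g)=n^2\mathbb Eg^4+n^3\mathbb E(\mathbb E'g^2)^2.$$
Under (3.1) we have $\ell_n(f_n)\to0$, and
$$\mathbb P\big(h_{ij}\ne b_nf_n(Z_i,Z_j)\text{ for some }i\ne j\big)\le n\mu(A_n^c)+n^2\mathbb Ef_n^4\to0.\tag{A.1}$$

Since $h$ is non-trivial, $\mathbb P(V_n=0)\to0$. If $V_n'$ is an independent copy of $V_n$ and $b_n$ is their median, then
$$V_n/V_n'\overset{\mathbb P}{\to}1\quad\Longrightarrow\quad V_n/b_n\overset{\mathbb P}{\to}1.\tag{A.2}$$
Indeed, $\mathbb P(V_n>(1+\varepsilon)b_n)\le2\mathbb P(V_n>(1+\varepsilon)V_n')$, and the lower tail is similar.

### A.1 Proofs of Section 3: Influence of an Observation

#### A.1.1 Proof of Proposition 3

By (K1), both $I_n/I_n^\circ$ and its inverse are $O_p(1)$. We may therefore take $\rho_i=1$.

**(i) implies (ii).** Take $2n$ observations and a uniformly random subset $J$ of size $n$. Given the data,
$$V_J^2/V_{2n}^2=\sum_{i<j}w_{ij}1_{\{i,j\in J\}},\qquad w_{ij}=2h_{ij}^2/V_{2n}^2,\qquad\sum_{i<j}w_{ij}=1.$$
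The conditional mean is $(n-1)/(4n-2)$. The indicators of disjoint pairs are negatively correlated, and the pairs meeting a given pair have total weight at most $4I_{2n}$. So the conditional variance is at most $4I_{2n}$.

Hence $V_J/V_{2n}$ and $V_{J^c}/V_{2n}$ both tend to $1/2$ in probability. Since $V_J$ and $V_{J^c}$ are independent copies of $V_n$, (A.2) gives (ii). It also follows that $b_{2n}/b_n\to2$.

**(ii) implies (iii).** Let $q_n=n\mathbb E'[1\wedge h^2/b_n^2]$. We first show that $n\mu(q_n>\varepsilon)\to0$ for each $\varepsilon>0$.

Suppose not. Since $\mu$ has no atoms, along a subsequence there are sets $B\subset\{q_n>\varepsilon\}$ with $n\mu(B)=\delta$, for a fixed $\delta\in(0,\varepsilon/2]$. (On a general sample space, first adjoin an independent uniform coordinate.) The probabilities that $B$ contains no observation, or exactly one, tend to $e^{-\delta}$ and $\delta e^{-\delta}$. Therefore (ii) holds conditionally on either event.

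Draw $Z_1,\dots,Z_n$ from $\mu(\cdot\mid B^c)$ and $Z_0$ from $\mu(\cdot\mid B)$, independently. The first conditioning gives $V_n/b_n\overset{\mathbb P}{\to}1$ for this sample. By exchangeability, $\mathbb E[1-V_{n-1}^2/V_n^2;\,V_n>0]\le2/n$, so $V_{n-1}/b_n\overset{\mathbb P}{\to}1$ too. The second conditioning gives
$$b_n^{-2}\Big(V_{n-1}^2+2\sum_{j=1}^{n-1}h_{0j}^2\Big)\overset{\mathbb P}{\to}1.$$
Thus $\Sigma=\sum_{j=1}^{n-1}(1\wedge h_{0j}^2/b_n^2)\overset{\mathbb P}{\to}0$. But given $Z_0$, the variable $\Sigma$ is a sum of independent $[0,1]$-valued terms, with total mean at least $(1-1/n)(\varepsilon-\delta)\ge\varepsilon/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb Ee^{-\Sigma}\le e^{-\varepsilon/8}$, a contradiction.

We can now choose $\varepsilon_n\to0$ such that $A_n=\{q_n\le\varepsilon_n\}$ satisfies $n\mu(A_n^c)\to0$. This gives the first and last limits in (3.1).

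Let $Q_n=\sum_{i\ne j}f_n(Z_i,Z_j)^2$. It equals $V_n^2/b_n^2$ whenever all $Z_i\in A_n$ and $V_n^2\le2b_n^2$, so $Q_n\overset{\mathbb P}{\to}1$. Moreover,
$$\operatorname{Var}Q_n=2n(n-1)\operatorname{Var}(f_n^2)+4n(n-1)(n-2)\operatorname{Var}(\mathbb E'f_n^2)\le(2+4\varepsilon_n)\mathbb EQ_n.\tag{A.3}$$
By Chebyshev's inequality, $\mathbb EQ_n$ is bounded.

Next, expand $\mathbb EQ_n^3$ over multigraphs with three edges. In each component, keep a spanning tree and bound the other factors by 1. Then sum out leaves, using $n\mathbb E'f_n^2\le1$, until one edge remains. This shows that $\mathbb EQ_n^3\le C(1+\mathbb EQ_n)^3$. Consequently $Q_n\to1$ in $L^2$, and $n^2\mathbb Ef_n^2\to1$. The identity in (A.3) now gives $n^2\operatorname{Var}(f_n^2)\to0$, and hence $n^2\mathbb Ef_n^4\to0$.

**(iii) implies (ii) and (i).** We have $\mathbb EQ_n\to1$ and $\operatorname{Var}Q_n\le4\ell_n(f_n)\to0$. With (A.1), this gives (ii). Statement (i) then follows from
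$$\mathbb E\sum_i\Big(\sum_{j:\,j\ne i}f_n(Z_i,Z_j)^2\Big)^2\le\ell_n(f_n)\to0.\qquad\square$$

#### A.1.2 Proof of Proposition 4

Replace $A_n$ by $\tilde A_n=\bigcap_{j\ge0}A_{2^jn}$. Then $n\mu(\tilde A_n^c)\le2\sup_{m\ge n}m\mu(A_m^c)\to0$. The squared $L^2$ change in $nf_n$ is at most $2n\mu(\tilde A_n^c)\sup_zn\mathbb E'f_n^2\to0$. So (3.1) persists, and we may assume $A_n\subset A_{2n}$. Put
$$\eta=\eta_n=\sup_{m\ge n}\max\Big\{m\mu(A_m^c),\ m^2\mathbb Ef_m^4,\ \sup_zm\mathbb E'f_m^2(z)\Big\}\to0.$$
Take $n$ so large that $\eta\le1$, and that $m^2\mathbb Ef_m^2\le4$ and $3/2\le b_{2m}/b_m\le5/2$ for all $m\ge n$.

Write $A=A_n$, $n_j=2^jn$, $h_j=b_{n_j}f_{n_j}$ and $d_j=h_{j+1}-h_j$. Each $h_j$ is zero or has the sign of $h$, and $|h_j|\uparrow|h|$ a.e. Thus $h=h_0+\sum_jd_j$ a.e., and
$$\|d_j\|_2\le\|h_{j+1}\|_2\le2b_{n_{j+1}}/n_{j+1}\le2(5/4)^{j+1}b_n/n.\tag{A.4}$$
The function $d_j$ vanishes outside $B_j=(A_{n_j}\times A_{n_j})^c\cup\{|f_{n_j}|=1\}$. Markov's inequality and the inclusion $A\subset A_{n_j}$ give three bounds:
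$$\mu^{\otimes2}(B_j)\le\frac{3\eta}{n_j},\qquad\sup_{z\in A}\mu\{z':(z,z')\in B_j\}\le\frac{2\eta}{n_j},$$
$$\mu^{\otimes2}\big(B_j\cap(A^2\cup(A^c)^2)\big)\le2\mu(A^c)\mu(A_{n_j}^c)+\frac{\eta}{n_j^2}\le\frac{3\eta}{nn_j}.$$

Since $b_{2m}/b_m\to2$, we have $\|d_j\|_2\le2^{o(j)}$ for fixed $n$. By Hölder's inequality, $\|d_j\|_q\le\|d_j\|_2\,\mu^{\otimes2}(B_j)^{1/q-1/2}$. The first bound makes this summable for $q\in[1,2)$. So $h\in L^q$, and the series converges in $L^q$.

Now let $h$ be degenerate. Then $\mathbb E'h_0=-1_A\sum_j\mathbb E'd_j$. By Cauchy–Schwarz, the second bound, (A.4) and $5/4<\sqrt2$,
$$\|\mathbb E'h_0\|_2\le\sum_j\|d_j\|_2(2\eta/n_j)^{1/2}\le C\sqrt\eta\,b_nn^{-3/2}.$$
Degeneracy also gives $\mathbb E[h;A^2]=-\mathbb E[h;A\times A^c]=\mathbb E[h;(A^c)^2]$. Since $h_0$ is supported on $A^2$, the third bound yields
$$|\mathbb Eh_0|=\Big|\sum_j\big(\mathbb E[d_j;(A^c)^2]-\mathbb E[d_j;A^2]\big)\Big|\le\sum_j\|d_j\|_2\Big(\frac{3\eta}{nn_j}\Big)^{1/2}\le C\sqrt\eta\,b_nn^{-2}.$$
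Dividing by $b_n$ proves (3.2). $\square$

### A.2 Proofs of Section 4: Goodness-of-fit Tests

The following lemma is a version of the standard invariance principle for quadratic forms. We include its proof for completeness. Write $R_n\approx R_n'$ if $\mathbb Ee^{\mathrm iuR_n}-\mathbb Ee^{\mathrm iuR_n'}\to0$ for every $u$.

**Lemma 10.** *Let $Z_i$ be i.i.d. on any probability space. Let $g_n$ be bounded symmetric degenerate kernels with $v_n=n^2\mathbb Eg_n^2=O(1)$ and $\ell_n(g_n)\to0$. Then $\sum_{i\ne j}g_n(Z_i,Z_j)\approx\mathcal Y(ng_n)$.*

*Proof.* Write $g_n=\sum_k\theta_ke_k\otimes e_k$, with centred orthonormal $e_k$. Let $\Xi_i=(e_k(Z_i))_k$, and let $\Gamma_i=(\zeta_{ik})_k$ be independent standard normal sequences. Put $B(x,y)=\sum_k\theta_kx_ky_k$. This series converges in $L^2$ for independent arguments of either type.

In $\sum_{i\ne j}B(\Xi_i,\Xi_j)$, replace the $\Xi_i$ by the $\Gamma_i$ one at a time. The part involving the $i$-th argument $x$ is $2R(x)$, where $R(x)=\sum_kc_kx_k$ and the $c_k$ depend only on the other arguments. Given those, $R(\Xi_i)$ and $R(\Gamma_i)$ are centred with the same variance $\sum_kc_k^2$. In particular,
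$$\mathbb ER(\Gamma_i)^2=\mathbb ER(\Xi_i)^2\le v_n/n,\qquad\mathbb ER(\Gamma_i)^4\le3\,\mathbb ER(\Xi_i)^4.$$
Given $Z_i=z$, the variable $R(\Xi_i)$ is a sum of $n-1$ independent centred terms. Each is either $g_n(z,Z_j)$ or normal with the same variance. Therefore
$$\mathbb ER(\Xi_i)^4\le n\mathbb Eg_n^4+3n^2\mathbb E(\mathbb E'g_n^2)^2\le3\ell_n(g_n)/n.$$
Both third absolute moments are thus at most $3(v_n\ell_n(g_n))^{1/2}/n$. By Taylor's formula, the $n$ replacements change the characteristic function by at most $C|u|^3(v_n\ell_n(g_n))^{1/2}\to0$.

Finally, with $\zeta_k=n^{-1/2}\sum_i\zeta_{ik}$,
$$\sum_{i\ne j}B(\Gamma_i,\Gamma_j)=\sum_kn\theta_k(\zeta_k^2-1)-\sum_{i,k}\theta_k(\zeta_{ik}^2-1).$$
The last sum has second moment $2v_n/n\to0$. $\square$

#### A.2.1 Proof of Theorem 5

By (K4), $\mathcal Y_n$ is centred with variance tending to 2. Hence it is tight, and by (K5) all its subsequential limits have continuous distribution functions. By Lévy's and Pólya's theorems along subsequences, it suffices to prove $V_n/b_n\overset{\mathbb P}{\to}1$ and $U_n/b_n\approx\mathcal Y_n$. By Proposition 4 and (K4), we may assume (3.2).

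**Deterministic kernels ($c\in\{\mathrm s,\mathrm m\}$).** The claim on $V_n$ is in Proposition 3. Define the degenerate kernel
$$g_n(z,z')=f_n(z,z')-\mathbb E'f_n(z)-\mathbb E'f_n(z')+\mathbb Ef_n.$$
By (3.2), $n\|f_n-g_n\|_2\to0$, and
$$\sum_{i\ne j}(f_n-g_n)(Z_i,Z_j)=2(n-1)\sum_i\big(\mathbb E'f_n(Z_i)-\mathbb Ef_n\big)+n(n-1)\mathbb Ef_n\to0\quad\text{in }L^2.$$
The inequalities of Minkowski and Jensen give $\ell_n(g_n)\le4^4\ell_n(f_n)$. Now (A.1), Lemma 10 and (K4) give $U_n/b_n\approx\mathcal Y(ng_n)\approx\mathcal Y_n$.

**Random kernel ($c=\mathrm p$).** Here $f_n((t,\delta),(s,\delta'))=\delta\delta'F(t,s)$ for a symmetric $F$ with $|F|\le1$. Let $\nu_n=n\nu$, and let $\|\cdot\|$ be the norm of $L^2(\nu_n)$ or $L^2(\nu_n^{\otimes2})$. Put $r(t)=\int F(t,s)\,\nu_n(ds)$. By (3.1) and (3.2), $\|F\|\to1$, and there is $\varepsilon=\varepsilon_n\to0$ with
$$\sup_t\|F(t,\cdot)\|\le\varepsilon,\qquad\|r\|\le\varepsilon,\qquad\Big|\int r\,d\nu_n\Big|\le\varepsilon.$$

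*Step 1: cutting the time axis.* Choose $L=L_n\to\infty$ with $1\le L<n$ and $L^2\varepsilon\to0$. Take $t_n$ with $nS(t_n)=L$, and let $J=[0,t_n]$. Then $\nu_n(J^c)\le L$, so
$$\iint_{J^c\times\mathbb R_+}F^2\,d\nu_n^{\otimes2}\le L\varepsilon^2.\tag{A.5}$$
Let $r_J(t)=\int_JF(t,s)\,\nu_n(ds)$. Cauchy–Schwarz and (A.5) give $\|r-r_J\|\le L\varepsilon$. By symmetry, $\int_Jr_J\,d\nu_n=\int r\,d\nu_n-\int_{J^c}(r+r_J)\,d\nu_n$. Hence
$$\|r_J\|\le2L\varepsilon,\qquad\Big|\int_Jr_J\,d\nu_n\Big|\le4L^{3/2}\varepsilon.\tag{A.6}$$

Let $\rho=nS/Y$, with $\rho=0$ where $Y=0$. By (K1), there is $\eta=\eta_n\to0$ with $\eta\le1/2$ such that the event $\Omega_n=\{\sup_J|\rho-1|\le\eta\}$ has probability tending to 1. The process $e=1_{\{|\rho-1|\le\eta\}}$ is predictable, and $eY\,d\Lambda\le2\,d\nu_n$. On $\Omega_n$ we have
$$\rho\,dN=\rho e\,dM+d\nu_n\quad\text{on }J.\tag{A.7}$$
By (A.1), with probability tending to 1,
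$$U_n/b_n=\sum_{i\ne j}\rho_i\rho_jf_n(Z_i,Z_j)=\Sigma_0+2\Sigma_1+\Sigma_2.$$
Here $\Sigma_0$, $\Sigma_1$ and $\Sigma_2$ collect the pairs with $(T_i,T_j)$ in $J\times J$, $J^c\times J$ and $J^c\times J^c$ respectively.

*Step 2: late observations are negligible.* By (A.5), $\iint_{J^c\times J^c}|F|\,d\nu_n^{\otimes2}\le L^{3/2}\varepsilon$. Since $\max_i\rho_i=O_p(1)$, we get $\Sigma_2=o_p(1)$.

On $\Omega_n$, (A.7) gives $\Sigma_1=\int_{J^c}R\rho\,dN$, where
$$R(t)=\int_JF(t,s)\rho(s)e(s)\,dM(s)+r_J(t).$$
By (K2), $\mathbb E|R(t)|\le3\varepsilon+|r_J(t)|$. So $\mathbb E\int_{J^c}|R|\,d\nu_n\le3L\varepsilon+2L^{3/2}\varepsilon\to0$.

The function $R$ is determined by the history up to $t_n$. Given that history, the observations still at risk are i.i.d. with law $\mu(\cdot\mid T>t_n)$. The conditional mean of $\int_{J^c}|R|\,dN$ is therefore $(Y(t_n)/L)\int_{J^c}|R|\,d\nu_n=o_p(1)$. Hence $\Sigma_1=o_p(1)$.

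*Step 3: removing the random weights.* For bounded predictable $a,a'$, put
$$\mathcal D(a,a')=\int_Ja(t)\int_{[0,t)}F(t,s)a'(s)\,dM(s)\,dM(t).$$
The inner integral is predictable in $t$, by a monotone class argument in $F$. If $a$ and $a'$ vanish where $e=0$, two applications of (K2) give
$$\mathbb E\,\mathcal D(a,a')^2\le4\|a\|_\infty^2\|a'\|_\infty^2\|F\|^2.$$
By bilinearity, $\mathcal D(\rho e,\rho e)-\mathcal D(e,e)=O_p(\eta)$. On $\Omega_n$, (A.7) gives
$$\Sigma_0=2\mathcal D(\rho e,\rho e)+2\int_Jr_J\rho e\,dM+\int_Jr_J\,d\nu_n.$$
The last two terms are $o_p(1)$ by (A.6) and (K2). Thus $\Sigma_0=2\mathcal D(1,1)+o_p(1)$.

*Step 4: reduction to a U-statistic.* Define
$$g_n(Z_i,Z_j)=\iint_{J\times J}F\,dM_i\,dM_j,\qquad\psi(t)=\int_0^tF(t,s)\,d\Lambda(s).$$
There are a.s. no ties, and $dM_i(s)=-d\Lambda(s)$ for $s<T_i$. Therefore
$$2\mathcal D(1,1)=\sum_{i\ne j}g_n(Z_i,Z_j)-2\int_J\psi\,dM.$$
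Since $d\Lambda=d\nu_n/(nS)$ and $d\nu\le-dS$, for $t\in J$ we have
$$\psi(t)^2\le\|F(t,\cdot)\|^2\int_J\frac{d\nu_n}{(nS)^2}\le\frac{\|F(t,\cdot)\|^2}{L}.$$
So $\mathbb E(\int_J\psi\,dM)^2\le\|F\|^2/L\to0$. We conclude that $U_n/b_n=\sum_{i\ne j}g_n(Z_i,Z_j)+o_p(1)$.

*Step 5: applying Lemma 10.* By (K2), $\phi\mapsto\int\phi\,dM_1$ is an isometry from $L^2(J,\nu)$ into the centred functions of $L^2(\mu)$. So the bounded kernel $g_n$ is degenerate, and has the same non-zero eigenvalues as $F1_{J\times J}$ on $L^2(\nu)$. By (A.5) and (K4), $\mathcal Y(ng_n)\approx\mathcal Y_n$.

It remains to bound $\ell_n(g_n)$, for which we use Hardy's argument. Let $\phi$ be bounded and supported on $J$, with values in a Hilbert space with norm $|\cdot|$. Put $H(t)=\int_0^t|\phi|\,d\Lambda$. Then
$$\mathbb EH(T)^4=4\int H^3|\phi|\,d\nu\le4\big(\mathbb EH(T)^4\big)^{3/4}\Big(\int|\phi|^4d\nu\Big)^{1/4}.$$
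Since $|\int\phi\,dM_1|\le\Delta_1|\phi(T_1)|+H(T_1)$, it follows that
$$\mathbb E\Big|\int\phi\,dM_1\Big|^4\le5^4\int|\phi|^4d\nu.$$
Applying this in each variable gives $\mathbb Eg_n^4\le5^8\mathbb Ef_n^4$. Applying it to $\phi(t)=F(t,\cdot)\in L^2(J,\nu)$, and using the isometry, gives $\mathbb E(\mathbb E'g_n^2)^2\le5^4\mathbb E(\mathbb E'f_n^2)^2$. Thus $\ell_n(g_n)\to0$, and Lemma 10 yields $U_n/b_n\approx\mathcal Y_n$.

Finally, split the pairs according to whether both times lie in $J$. By (K1) and (A.5),
$$\sum_{i\ne j}(\rho_i\rho_j-1)^2f_n(Z_i,Z_j)^2=O_p(\eta^2)+O_p(L\varepsilon^2)=o_p(1).\tag{A.8}$$
With (A.1) and Proposition 3, this gives $V_n/b_n\overset{\mathbb P}{\to}1$. $\square$

#### A.2.2 Proof of Theorem 6

We use symmetrization, in the spirit of Giné and Zinn [1994]. For signs $w_1,\dots,w_m$ and $J=\{i:w_i=1\}$,
$$\sum_{i\ne j}w_iw_jh_{ij}=2U_J+2U_{J^c}-U_m.\tag{A.9}$$

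*Step 1: there is $\kappa>0$ with $\mathbb P(V_{2n}>\kappa a_n)\ge\kappa$ for all large $n$.* Otherwise $V_{2n}/a_n\overset{\mathbb P}{\to}0$ along a subsequence. Take $m=2n$, and draw the signs uniformly subject to $\sum w_i=0$. Then
$$\mathbb Ew_1w_2=-\frac1{m-1},\qquad\mathbb Ew_1w_2w_3w_4=\frac3{(m-1)(m-3)}.$$
Also $\sum_i(\sum_{j:\,j\ne i}|h_{ij}|)^2\le mV_m^2$ and $(\sum_{i\ne j}|h_{ij}|)^2\le m^2V_m^2$. So, given the data, (A.9) has second moment at most $CV_m^2$.

Along the subsequence, $U_{2n}/a_n\overset{\mathcal D}{\to}2(\mathcal Y+\mathcal Y')$, where $\mathcal Y'$ is an independent copy of $\mathcal Y$. By convergence of types, $\mathcal Y+\mathcal Y'$ has the law of a positive multiple of $\mathcal Y$. Comparing moments, the multiple is $\sqrt2$ and $\mathbb E\mathcal Y=0$. Iteration and the central limit theorem make $\mathcal Y$ normal, a contradiction.

*Step 2: growth of $V_m$.* Fix a large integer $x$. For large $m$, let $n=\lfloor m/x\rfloor$. Let $\bar a_n=\max_{n/3\le l\le n}a_l$, attained at $l=k$.

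The quantity $V_m^2/(m(m-1))$ is the average of $V_J^2/(2k(2k-1))$ over all subsets $J$ of size $2k$. The fraction of these subsets with $V_J>\kappa a_k$ has mean at least $\kappa$. By (K6), its variance is at most $2/x$. Therefore
$$\mathbb P\big(V_m^2\ge\kappa^3x^2\bar a_n^2/8\big)\ge1-8/(\kappa^2x).$$

*Step 3: an influential row produces a heavy tail.* Suppose B) fails, so that $\mathbb P(I_m>\delta)\ge\delta$ for some $\delta>0$ and infinitely many $m$. Take $x\ge16/(\kappa^2\delta)$. With probability at least $\delta/2$, some row has
$$R_i=\sum_{j:\,j\ne i}h_{ij}^2\ge\delta\kappa^3x^2\bar a_n^2/8.$$
A uniformly random subset of size $n$ contains $i$ with probability $n/m$. Given this, the retained part of $R_i$ is at most $R_i$ and has mean $qR_i$, where $q=(n-1)/(m-1)$. It is thus at least $qR_i/2$ with probability at least $q/2$. Since $q\to1/x$, with $\kappa'=\delta\kappa^3/17$ we obtain
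$$\limsup_n\mathbb P\big(V_n^2\ge\kappa'x\bar a_n^2\big)\ge\delta/(4x^2).\tag{A.10}$$

*Step 4: contradiction.* We have $\mathbb E^*(U_n^*)^2=2V_n^2$. By (K3) and the Paley–Zygmund inequality, $\mathbb P^*(|U_n^*|\ge V_n)\ge1/324$. Apply (A.9) to $W_1,\dots,W_n$. Both $|J|$ and $|J^c|$ exceed $n/3$ with probability tending to 1, so
$$\limsup_n\mathbb P(V_n\ge5y\bar a_n)\le324\cdot3\,\mathbb P(|\mathcal Y|\ge y)=o(y^{-4})\qquad(y\to\infty).$$
Taking $25y^2=\kappa'x$ contradicts (A.10) for large $x$. $\square$

#### A.2.3 Proof of Theorem 7

**Sufficiency.** Let $R_n^*=\sum_{i\ne j}W_iW_jf_n(Z_i,Z_j)$. By (A.1), and by (A.8) when $c=\mathrm p$, we have $\mathbb E^*(U_n^*/b_n-R_n^*)^2=o_p(1)$. Put $\varphi_n^*(u)=\mathbb E^*e^{\mathrm iuR_n^*}$ and $\varphi_n(u)=\mathbb Ee^{\mathrm iu\mathcal Y_n}$.

Attach two independent signs $w,\tilde w$ to each observation. The kernels $ww'f_n(z,z')$ and $(ww'-\tilde w\tilde w')f_n(z,z')$ satisfy the assumptions of Lemma 10. If $\theta_k$ are the non-zero eigenvalues of $f_n$, those of these two kernels are $\theta_k$ and $\pm\theta_k$ respectively. Therefore
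$$\mathbb E\varphi_n^*(u)=\varphi_n(u)+o(1),\qquad\mathbb E|\varphi_n^*(u)|^2=|\varphi_n(u)|^2+o(1).$$
It follows that $\mathbb E\int|\varphi_n^*-\varphi_n|^2e^{-u^2}du\to0$.

Every subsequence thus has a further subsequence with two properties. First, $\mathcal Y_n$ converges to a law with a continuous distribution function $H$. Second, almost surely, the conditional characteristic function of $U_n^*/b_n$ converges to that of $H$ for almost every $u$. Along it, the conditional distribution function of $U_n^*/b_n$ converges to $H$ uniformly, almost surely. By Theorem 5, so does the distribution function of $U_n/b_n$. This proves consistency. It also gives $\pi_n=1-H(U_n/b_n)+o_p(1)$, which converges to the uniform law.

**Necessity.** Let $R$ be the difference of two conditionally independent copies of $U_n^*$. Under either hypothesis of part 2, the conditional law of $R$ is within Kolmogorov distance $o_p(1)$ of a deterministic law. We have $\mathbb E^*R^2=4V_n^2$ and, by (K3), $\mathbb E^*R^4\le81(4V_n^2)^2$.

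Take two independent data sets, labelled so that $V_n\ge V_n'$. Let $d=o_p(1)$ be the Kolmogorov distance between their conditional laws of $R$. For $x>0$, the two values of $\mathbb E^*[R^2\wedge4V_n^2x]$ differ by at most $8dV_n^2x$. For the first data set, the truncation removes at most $324V_n^2/x$. Hence
$$1-(V_n'/V_n)^2\le2dx+81/x.$$
As $x$ is arbitrary, (A.2) gives $V_n/b_n\overset{\mathbb P}{\to}1$ for the medians $b_n$. For $c\in\{\mathrm s,\mathrm m\}$, Proposition 3 now yields B).

Let $c=\mathrm p$. For a fixed integer $L$, let $V_{n,L}^2$ be the part of $V_n^2$ coming from pairs that avoid the $L$ latest observations. It is a function of the $n-L$ earliest observations. Given those, the other $L$ form an i.i.d. sample from $\mu(\cdot\mid T>t)$, where $t$ is the $(n-L)$-th smallest time.

Since $t\overset{\mathbb P}{\to}\tau$, condition C) gives a $\kappa>0$ such that, outside an event of vanishing probability, these $L$ observations are all censored with conditional probability at least $\kappa^L$. When they are all censored, $V_n=V_{n,L}$. So
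$$\kappa^L\,\mathbb P(|V_{n,L}/b_n-1|>\varepsilon)\le\mathbb P(|V_n/b_n-1|>\varepsilon)+o(1)\to0.$$
Consequently $V_{n,L_n}/b_n\overset{\mathbb P}{\to}1$ for some sufficiently slow $L_n\to\infty$.

The pairs meeting the $L_n$ latest observations thus contribute $o_p(b_n^2)$ to $V_n^2$. By (K1), the same holds for their contribution to $(V_n^\circ)^2$. Now apply the second part of (K1) with $nS(t_n)=L_n/2$. With probability tending to 1 we have $Y(t_n)\le L_n$, so all remaining observations precede $t_n$, and their weights $\rho_i$ tend to 1 uniformly. Therefore $V_n^\circ/b_n\overset{\mathbb P}{\to}1$, and Proposition 3 gives B). $\square$

### A.3 Proofs of Section 5: Examples and Results

#### A.3.1 Proof of Proposition 8

We use three consequences of Propositions 3 and 4 and Theorem 7. The bootstrap is consistent if A) holds and $\mathbb Eh^2<\infty$. It is inconsistent if $\mathbb E|h|^q=\infty$ for some $q<2$, provided C) holds when $c=\mathrm p$. At a threshold, it suffices to check A) and Proposition 3(ii) or (iii). Also, if the operator norm of $nf_n$ tends to 0, then $\mathcal Y_n\overset{\mathcal D}{\to}\mathcal N(0,2)$ by Lyapunov's theorem.

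In models 1 and 2, every $\omega'$ is bounded and $\int S<\infty$. Both $\mathbb E[\Delta\omega'(T)/\lambda_0(T)]$ and $\mathbb E[\omega(T)-\omega(0)]$ equal $\int\omega'S\,dt$, which gives A). With $R=\Delta/\lambda_0(T)$, we have
$$\xi(Z)=R\,\partial_1G(T,\cdot)-G(T,\cdot)+G(0,\cdot),\qquad\|\partial_1G(t,\cdot)\|_{\mathcal H}=1/\sigma.$$
So $\mathbb Eh(Z,Z)<\infty$ exactly when $\mathbb ER^2=\int S/\lambda_0\,dt<\infty$. This means $k<2$ in model 1 and $\theta>2$ in model 2.

**Weibull hazards.** We have $|h_{12}|\le C(1+R_1)(1+R_2)$, and $h_{12}\ge\kappa R_1R_2$ for uncensored times near zero. Since $\mathbb ER^q=\int\lambda_0^{1-q}S\,dt$, the moment $\mathbb E|h|^q$ is finite exactly when $q<k/(k-1)$. This settles $k\ne2$.

Let $k=2$. Since $\|\partial_1G(t,\cdot)-\partial_1G(0,\cdot)\|_{\mathcal H}\le Ct$ and $RT\le1/2$,
$$h_{ij}=\sigma^{-2}R_iR_j+O(1+R_i+R_j).$$
Also $\mathbb P(R>x)\le1/(4x^2)$ and $\mathbb E[R^2;R\le x]\sim\frac12\log x$. Truncating at $\sqrt{n\log n}$ and applying Chebyshev's inequality gives $\sum_iR_i^2/(n\log n)\overset{\mathbb P}{\to}1/4$, while $\max_iR_i^2=O_p(n)$. The squared remainders in $h_{ij}$ sum to $O_p(n^2\log n)$. Hence Proposition 3(ii) holds with $b_n=n\log n/(4\sigma^2)$.

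By Lindeberg's theorem for $\sum_iW_iR_i$, the conditional limit law of $U_n^*/b_n$ is $\chi_1^2-1$. Consistency transfers this limit to $U_n/b_n$.

**Lomax hazards.** For observations at times $t$ and $s$, we have $|h|\le C+C(1+t)^2e^{-|t-s|}$. We also have $h\ge\kappa t^2$ if both are uncensored, $t$ is large and $|t-s|$ is below a small constant. The densities of $T$ and of $\nu$ are multiples of $(1+t)^{-\theta-1}$, and
$$(1+s)^{-\theta-1}\le(1+t)^{-\theta-1}(1+|t-s|)^{\theta+1}.$$
Integrating in $t$ and $t-s$ gives $\mathbb P(|h|>x)\asymp x^{-\theta-1/2}$ as $x\to\infty$. This settles $\theta\ne3/2$.

Let $\theta=3/2$. The same bounds give $\sup_z\mathbb E'|h|^{5/4}(z)<\infty$. Take $A_n$ to be the whole space, and choose $b_n$ with $n^2\mathbb Ef_n^2=1$. Since $\mathbb E[h^2\wedge b^2]\asymp\log b$, we get $b_n\asymp n\sqrt{\log n}$. Then
$$n^2\mathbb Ef_n^4\le Cn^2/b_n^2\to0,\qquad n\mathbb E'f_n^2\le Cnb_n^{-5/4}\to0,$$
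which proves (3.1). By Schur's test, the operator norm of $nf_n$ is at most $(n/b_n)\sup_z\mathbb E'|h|\to0$.

**Constant hazards.** Condition C) holds, because $\mathbb P(\Delta=0\mid T>t)=1-\gamma/\theta$. In model 3, each $\omega\in\mathcal H$ vanishes at $0$ and at $\infty$, and satisfies $|\omega'(t)|\le Ce^{-\beta t}$. So $\mathbb E\mathcal T^{(\mathrm p)}\omega=\gamma\int\omega'=0$, which gives A).

We treat model 4 together with model 3, by setting $w=1$ and $\beta=0$. For uncensored observations, $h=e^{\theta(t+s)}\partial_t\partial_sK(t,s)$. With $u=(t-s)/\sigma^2$,
$$\partial_t\partial_sK=\Big[\big(w'(t)-uw(t)\big)\big(w'(s)+uw(s)\big)+\sigma^{-2}w(t)w(s)\Big]G(t,s).$$
Therefore
$$|h|\le C\delta\delta'e^{(\theta-\beta)(t+s)}e^{-(t-s)^2/(4\sigma^2)}.\tag{A.11}$$
A matching lower bound holds when $t,s$ are large and $|t-s|$ is below a small constant. Since $\nu(dt)=\gamma e^{-\theta t}dt$, the moment $\mathbb E|h|^q$ is finite exactly when $q(\theta-\beta)<\theta$. Likewise $\mathbb Eh(Z,Z)<\infty$ exactly when $\theta<2\beta$. This settles model 4, and model 3 when $\theta\ne2\beta$.

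Let $\theta=2\beta$. Take $A_n=\{(t,\delta):e^{\theta t}\le n(\log n)^{1/4}\}$ and $b_n^2=n^2\mathbb E[h^2;A_n\times A_n]\asymp n^2\log n$. Then $n\mu(A_n^c)=(\log n)^{-1/4}$. By (A.11), $|h|\le Cn(\log n)^{1/4}=o(b_n)$ on $A_n\times A_n$, and $\mathbb E'h^2\le Cn(\log n)^{1/4}$ on $A_n$. These bounds prove (3.1).

Under the isometry $\phi\mapsto\phi\sqrt{d\nu/dt}$ onto $L^2(dt)$, the right side of (A.11) becomes an integrable convolution kernel. So $nf_n$ has operator norm $O(n/b_n)\to0$. $\square$

#### A.3.2 Proof of Proposition 9

Let $v=(kn)^{-1/k}$ and $x=nv/\sigma$. Take $\omega=\sigma\,\partial_1G(0,\cdot)$, which has unit norm and satisfies $|\omega'|\le\omega'(0)=1/\sigma$. Then
$$(D_n+U_n)^{1/2}=\Big\|\sum_i\xi(Z_i)\Big\|_{\mathcal H}\ge\Big|\int\frac{\omega'}{\lambda_0}\,dM\Big|.$$
The event $\{N(v)=0\}$ has probability at least $1-nv^k=1-1/k$. On it, the integral over $[0,v]$ equals $-\int_0^v\omega'Y\,dt=-(1+o_p(1))x$. By (K2), the integral over $(v,\infty)$ has second moment at most
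$$\sigma^{-2}\,\mathbb E\sum_iR_i^21_{\{T_i>v\}}\le\frac n{\sigma^2}\int_v^\infty\frac{dt}{kt^{k-1}}=\frac{x^2}{k-2}.$$
So it exceeds $x/4$ in absolute value with probability at most $16/(k-2)$.

Next, $D_n\le2\sigma^{-2}\sum_iR_i^2+8n$ and $n=o(x^2)$. The same display therefore gives
$$\mathbb P\big(N(v)=0,\ D_n\ge\alpha x^2/4\big)\le\frac8{\alpha(k-2)}+o(1).$$
Outside an event of probability at most $25/(\alpha(k-2))+o(1)$, we thus have $D_n+U_n\ge x^2/4$ and $D_n<\alpha x^2/4$. The resampled statistic is non-negative with conditional mean $D_n$. By Markov's inequality, $\pi_n\le D_n/(D_n+U_n)<\alpha$. $\square$

## B Known Results

**(K1)** Let $\rho=nS/Y$. Both $\max_i\rho(T_i)$ and $\max_i1/\rho(T_i)$ are $O_p(1)$. If $nS(t_n)\to\infty$, then $\sup_{t\le t_n}|\rho(t)-1|\overset{\mathbb P}{\to}0$ [Wellner, 1978, Gill, 1983].

**(K2)** Let $a$ be predictable for the observed history, with $\mathbb E\int a^2Y\,d\Lambda<\infty$. Then $\int a\,dM$ is centred, with second moment $\mathbb E\int a^2Y\,d\Lambda$ [Andersen et al., 1993, Chapter II].

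**(K3)** A polynomial $P$ of degree at most two in independent Rademacher signs satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$ [Bonami, 1970].

**(K4)** The variables $\mathcal Y(g)$ can be realized jointly as double Wiener integrals. They are then centred and linear in $g$, with $\mathbb E\mathcal Y(g)^2=2\mathbb Eg^2$ [Janson, 1997].

**(K5)** A non-zero polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb P(|P|\le\varepsilon(\mathbb EP^2)^{1/2})\le C\sqrt\varepsilon$, with an absolute constant $C$ [Carbery and Wright, 2001]. The bound passes to non-zero $L^2$ limits, such as $\mathcal Y(g)-x$.

**(K6)** A U-statistic (in averaged form) with a fixed integrable kernel converges a.s. to its mean. For a kernel of order $r$ and $m$ observations, its variance is at most $r/m$ times that of the kernel [Serfling, 1980, Chapter 5].
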